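# Lot Sizing Networks with Setups and Bounded Arcs: Polynomial, Quasi-Polynomial and NP-Hard Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Single item lot sizing with bounded inventory and bounded linear outsourcing is polynomially solvable, although it combines setup costs with time-varying capacities. This paper determines how far that fact extends to other networks. We consider single commodity flows in which every arc is either bounded with a linear cost, or unbounded with nonnegative setup and unit costs. Parallel arcs are allowed, and the underlying undirected graph belongs to a fixed minor-closed class. Four families of graphs decide the complexity. If the class contains all graphs $K_{2,t}$ or all crossed ladders, the problem is NP-hard. Otherwise it is solvable in quasi-polynomial time. If the class also misses a closed ladder and an outerplanar graph, it is solvable in strongly polynomial time. In every remaining case, the Exponential Time Hypothesis excludes a running time of $L^{o(\log L)}$ for inputs of length $L$, so that under this hypothesis the problem is neither polynomial nor NP-hard.

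**Keywords**

Lot sizing, bounded inventory, outsourcing, fixed-charge network flow, graph minors, dynamic programming, complexity

## 1 Introduction

This paper starts from an observation of Chu and Chu (2007) on crude oil procurement. In their outsourcing model, a refinery with limited tanks can order any quantity by paying a setup cost, and can buy a bounded quantity at a linear cost. They point out that this bound resembles a production capacity, and that the combined purchasing cost is neither concave nor convex. Time-varying production capacities make lot sizing NP-hard (Florian, Lenstra and Rinnooy Kan 1980). Their model is nevertheless solvable in $O(T^2\log T)$ time for $T$ periods.

The model is a flow problem on a fan, that is, a path of periods joined to one source. Some arcs have setups and others have bounds. We ask on which networks these two kinds of arcs can be mixed without losing tractability.

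Three lines of earlier work bear on this question.

- **Single item models.** Wagner and Whitin (1958), Zangwill (1966) and Love (1973) solved models with setups, backlogging and inventory bounds. Hwang and van den Heuvel (2012) reduced Love's running time to $O(T^2)$. Hwang, van den Heuvel and Wagelmans (2013) treated lost sales with bounded inventory, and Chu, Chu, Zhong and Yang (2013) combined backlogging with outsourcing. The network is a fan in all these cases.

- **Concave cost networks.** The method of Erickson, Monma and Veinott (1987) is polynomial for uncapacitated planar networks whose supplies and demands lie on a fixed number of faces. Bounds can be converted into demands, but the outsourcing arcs of a fan do not lie on a fixed number of faces. Ahmed, He, Li and Nemhauser (2016) classified grid networks by the number of rows, the number of distinct capacities and the position of the sources and sinks.

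- **Excluded minors.** Ding (2017) described the graphs without a large $K_{2,t}$ minor. Elbracht, Kneip and Teegen (2021) showed that $K_{2,t}$ and crossed strips are the minors forced by a large vertex set whose bipartitions all extend to disjoint connected subgraphs. Aprile et al. (2025) used the absence of rooted $K_{2,t}$ minors to solve a class of integer programs.

We classify all minor-closed classes of graphs. Between the polynomial and the NP-hard classes lies a third regime, of quasi-polynomial complexity. One of the two families responsible for it is very close to the refinery model. It appears when the tank size becomes a decision and both the stock and the unused space carry nonconvex costs.

The algorithms rest on a bound for the number of optimal plans of a single item model when its initial and final stocks vary. The proof combines the lattice exchange argument of Topkis (1978) with the lemma of Sauer (1972). The quasi-polynomial case also uses the halving argument of Gusfield (1980). Piecewise linear value functions on trees were studied by Kolmogorov, Pock and Rolinek (2016). Our lower bounds multiply the number of choices at each level of a recursion while copying the network only a few times, a principle known from parametric shortest paths (Carstensen 1983).

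Section 2 states the model and the main theorem. Section 3 gives general properties. Section 4 studies the single item subproblems, and Section 5 assembles them. Section 6 proves the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Mathematical Formulation

We use the following notation. All data are rational.

- $N$: number of arcs
- $b_v$: demand of node $v$, negative for a supply
- $x_e$: flow on arc $e$
- $l_e,u_e$: lower and upper bounds on $x_e$
- $c_e,K_e$: unit cost and setup cost of arc $e$

Each arc is of one of two kinds.

- A *bounded arc* requires $l_e\le x_e\le u_e$ and costs $c_ex_e$.
- A *setup arc* requires $x_e\ge l_e$. It costs nothing if $x_e=l_e$. Otherwise it is *open* and costs $K_e+c_e(x_e-l_e)$, where $K_e,c_e\ge0$.

The problem is to minimize the total cost subject to these requirements and to
$$\sum_{e\text{ entering }v}x_e-\sum_{e\text{ leaving }v}x_e=b_v\qquad\text{for every node }v.\tag{1}$$
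A translation of the flows makes all $l_e$ zero, so general lower bounds are only a convenience. An arc with both a setup and a capacity is two arcs in series. The problem therefore includes capacitated fixed-charge flow.

The *graph* of an instance is the simple undirected graph obtained by ignoring directions and merging parallel arcs. A *minor* is obtained by deleting vertices and edges and contracting edges.

**Remark 1** Up to additive constants, the following costs can be represented.

(a) A convex piecewise linear function on a bounded interval is one edge, with a bounded arc for each segment.

(b) A concave nondecreasing piecewise linear function $p$ on $[0,\infty)$ with $p(0)=0$ is one edge, with a setup arc for each segment.

(c) A continuous piecewise linear function $E$ on $[l,u]$ is two edges in series. Indeed, let the slope of $E$ drop by $\alpha_i>0$ at the points $l+\beta_i$, and put $p(y)=\sum_i\alpha_i\min(y,\beta_i)$. Then $E(y)-p(y-l)$ is convex. The shift by $l$ is a parallel arc with fixed flow.

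For $t\ge1$, consider four families of graphs.

- $K_{2,t}$ is the complete bipartite graph.
- The *crossed ladder* $X_t$ has $t+1$ layers of two vertices, with all four edges between consecutive layers.
- The *closed ladder* $C_t$ has two adjacent vertices, joined in addition by two paths with $t$ inner vertices each. The $i$th inner vertices of the two paths are adjacent for every $i$.
- The outerplanar graph $O_t$ has two terminals. The graph $O_0$ is an edge, and $O_t$ consists of two copies of $O_{t-1}$ in series, in parallel with an edge.

Each family increases in the minor order, and every outerplanar graph is a minor of some $O_t$. The Exponential Time Hypothesis (ETH) asserts that 3-SAT with $n$ variables needs time $2^{\Omega(n)}$.

**Theorem 1** *Restrict the problem to instances whose graph lies in a fixed minor-closed class $\mathcal G$.*

(i) *If, for some $t$, $\mathcal G$ contains none of $K_{2,t}$, $X_t$, $C_t$, $O_t$, the problem is solvable in strongly polynomial time.*

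(ii) *If, for some $t$, $\mathcal G$ contains neither $K_{2,t}$ nor $X_t$, the problem is solvable with $2^{O(\log^{2t+2}N)}$ arithmetic operations. If $\mathcal G$ contains all closed ladders or all outerplanar graphs, then under ETH no algorithm runs in time $L^{o(\log L)}$, where $L$ is the input length.*

(iii) *If $\mathcal G$ contains all $K_{2,t}$ or all $X_t$, the problem is NP-hard.*

Constants hidden in $O(\cdot)$ may depend on $t$. Table 1 lists the basic cases.

**Table 1: Complexity of the basic networks**

| Graphs | Lot sizing reading | Complexity |
|---|---|---|
| Fans and their minors | bounded inventory, backlogging and outsourcing | polynomial |
| Closed ladders | the tank size is chosen, and stock and unused space are charged | $N^{O(\log N)}$, tight under ETH |
| Outerplanar | nested bypasses of a storage line | $N^{O(\log N)}$, tight under ETH |
| $K_{2,t}$ | sources with both setups and capacities | NP-hard |
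| Crossed ladders | two tanks with transfers | NP-hard |

## 3 Optimal patterns and general properties

Subtract from $x$ any solution of (1), and shift the bounds accordingly. If there is no such solution, the instance is infeasible. We may thus assume that all demands are zero. The problem then separates over the blocks of its graph, so in Sections 3 to 5 the graph is one edge or is 2-connected.

To break ties, define the *extended cost* of a flow as the vector $(\text{cost},x_1,\dots,x_N)$, ordered lexicographically. It is a sum of contributions of the arcs. Optimality refers to this vector from now on.

A *subnetwork* is a set of arcs with a specified set of *boundary* nodes. Its *boundary data* prescribe the net flow entering at each boundary node. Flow is conserved at its other nodes.

**Definition 1** The *pattern* of a flow records, for each arc, whether it is at its lower bound, at its upper bound, or *free*, that is, at neither. An arc with equal bounds counts as being at its lower bound. The *list* of a subnetwork is the set of patterns of its optimal flows, over all feasible boundary data.

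The following three properties are proved in Appendix A.

**Property 1** *For feasible boundary data there is a unique optimal flow, and its free arcs form a forest. A pattern whose free arcs form a forest is realized on a convex set of boundary data, given by $O(N)$ linear equations and strict inequalities. On this set the flow and its extended cost are affine.*

**Property 2** *Let $H$ be the union of arc-disjoint subnetworks $H_1$ and $H_2$, all three with boundaries of bounded size. Suppose that the boundary of $H_i$ includes all its nodes that belong to the other part or to the boundary of $H$. If the lists of $H_1$ and $H_2$ have sizes $S_1$ and $S_2$, then the list of $H$ has size at most $S_1S_2$. It can be computed from them with $(NS_1S_2)^{O(1)}$ operations on numbers of polynomial length.*

A *box* is a subnetwork with two boundary nodes. Its boundary data reduce to one number, the flow through it. Its *breakpoints* are the endpoints of the maximal intervals on which one pattern is optimal.

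**Property 3** *A box whose list has size $S$ has $O(NS)$ breakpoints.*

By Property 2, it is enough to build the network from pieces whose lists are short.

## 4 Single item subproblems

### 4.1 Chains

**Definition 2** A *chain* has variables $I_0,\dots,I_n$ and a parameter $z$. Its *link* $i$, for $1\le i\le n$, is a single arc with flow $I_i-I_{i-1}$ or $I_{i-1}-I_i$. At each index $i$ there may be boxes, each carrying the flow $I_i$ or $z-I_i$. Links and boxes have no arcs in common.

One may read $I_i$ as a stock level, the links as production and outsourcing, and the boxes as storage costs. A *plan* is a vector $I$, with every box operated optimally. In this subsection $z$ is fixed, and $M\ge1$ bounds the total number of breakpoints of the boxes. Breakpoints at index $i$ are expressed as values of $I_i$.

**Definition 3** Index $i$ is an *inventory point* of a plan if $I_i$ is a breakpoint of a box at $i$. The *signature* of a plan records whether each $I_i$ is below, at or above each breakpoint at $i$.

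The signature determines the patterns of the boxes. The next property is proved in Appendix B. Its first part is the classical decomposition of Love (1973).

**Property 4**

(a) *If links $i<j$ are free in an optimal plan, one of the indices $i,\dots,j-1$ is an inventory point.*

(b) *Fix $i<j$, a signature on the indices $i+1,\dots,j-1$ with no inventory point, and the set of open links among $i+1,\dots,j$. Optimal plans with these data have at most $2n+1$ patterns on these links.*

(c) *If two feasible plans have the same open links, their componentwise minimum and maximum are feasible, and the sum of the two extended costs is unchanged.*

The following theorem, proved in Appendix C, is the basis of the algorithms. The linear dependence on $M$ in part (a) allows it to be applied $\log N$ times in succession.

**Theorem 2**

(a) *If $I_n$ is prescribed and $I_0$ is not, the chain has $O(N^3M)$ optimal patterns as $I_n$ varies.*

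(b) *If both $I_0$ and $I_n$ are prescribed, it has $(NM)^{O(1)}$ optimal patterns as they vary.*

### 4.2 Fans and strips

**Definition 4** A *strip* of a graph consists of two disjoint paths, the *rails*, read from left to right, and of edges between them, the *rungs*, no two of which cross. Only the ends of the rails, the *corners*, may be incident with edges outside the strip. It is a *fan* if one rail is a single vertex.

Order the edges of a strip from left to right, so that the rungs at each vertex come between its two rail edges. Every segment of this order is again a strip.

Suppose that each rung is a set of parallel arcs and each rail edge is a box. Take the corners as boundary, and number the rung arcs from left to right. Let $I_0$ be the flow entering at the upper left corner, and let $z$ be the total entering at the two left corners. For a one-vertex rail, divide the entering flow arbitrarily between its left and right ends. Let $I_i$ be $I_0$ plus the net flow brought to the upper rail by the first $i$ rung arcs.

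Each upper box then carries some $I_i$, and each lower box carries some $z-I_i$. The strip is thus a chain with data $(I_0,I_n,z)$. A fan can be drawn without lower boxes, so that $z$ plays no role and Theorem 2(b) applies. The general case is proved in Appendix D.

**Theorem 3** *The list of a fan has size $(NM)^{O(1)}$. The list of any strip has size $(NM)^{O(\log N)}$.*

## 5 Solving the global problem

In this section the graph has neither $K_{2,t}$ nor $X_t$ as a minor.

### 5.1 Definition of subproblems

Take the ends of any edge as terminals. The standard decomposition along separating pairs (Hopcroft and Tarjan 1973) gives, in polynomial time, a rooted tree whose nodes are two-terminal subgraphs. Each node is of one of four types.

- An *edge node* is a leaf and consists of one edge.
- A *series node* is a series composition of its children, none of which is a series node.
- A *parallel node* is a parallel composition of its children. None of them is a parallel node, and at most one is an edge node.
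- A *rigid node* has a simple 3-connected *skeleton*. It is obtained by deleting the skeleton edge between its terminals and replacing every other edge by a child.

Every skeleton is a minor of the graph. So is every node with an edge added between its terminals. Every node other than an edge node contains a path between its terminals that has an inner vertex.

**Definition 5** A node is *marked* if it is rigid, or if it is parallel with at least two children that are not edge nodes. An unmarked parallel node is a *chord node*. It has one edge child and one other child.

The next two properties are proved in Appendices E and F.

**Property 5** *A downward path of the tree contains at most $2t$ marked nodes.*

**Property 6** *There is a constant $k=k(t)$ such that the children of any marked node can be grouped, in polynomial time, into at most $k$ parts. Each part is a single child, or a strip of the skeleton whose rungs are edge nodes. The terminals of the node are not inner vertices of these strips. If the graph has no $C_t$ minor, the strips can be chosen to be fans.*

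Property 6 relies on the 3-connected case of Ding's structure theorem, which we use in the following form.

**Theorem 4** (Ding 2017) *For every $t$ there is an $m$ such that the edges of any simple 3-connected graph without a $K_{2,t}$ minor can be partitioned into at most $m$ parts. Each part is a single edge, or satisfies Definition 4 with one relaxation: a rung may cross one other rung, and the ends of two crossing rungs are then adjacent on each rail.*

Define the *height* of a node as the largest $h$ such that the node, with an edge added between its terminals, has an $O_h$ minor that respects the terminals. Heights are at most $\log_2N$, and they are less than $t$ if $O_t$ is excluded.

The height does not increase from a node to a child, since two disjoint paths outside the child join their terminals. Moreover, a series node with two chord children of height $h$ has height at least $h+1$. To see this, contract its other children and note that each chord child already contains the edge between its terminals.

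### 5.2 The algorithm and its complexity

The algorithm computes the list of every node, from the leaves upwards, by Property 2.

1. For an edge node, add its arcs one at a time.
2. For a series node, add its children in their order.
3. For a chord node, start with the child that is not an edge and add the arcs of the edge one at a time.
4. For a marked node, build each part of Property 6 from left to right. Then merge the parts, keeping all their corners and terminals as boundary.
5. At the root, select the best pattern for zero boundary data.

Every intermediate subnetwork in Steps 1 to 3 is a chain with one prescribed end, whose boxes are children or single arcs. In Step 4 it is a strip or a union of at most $k$ parts. By Theorems 2 and 3, it remains to bound the lists of the nodes.

Let $S_d$ be the largest list size, taken to be at least $N$, among nodes whose downward paths contain at most $d$ marked nodes. Edge nodes have lists of size $N^{O(1)}$. By Properties 2, 3 and 6 and Theorem 3, a marked node counted in $S_d$ has a list of size at most
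$$S_{d-1}^{\,\gamma},\tag{2}$$
where $\gamma=O(\log N)$ in general, and $\gamma=O(1)$ if all strips are fans.

Now take a series or chord node of height $h$, and descend from it as follows. From a chord node, go to its series child if it has one. From a series node, go to its chord child of height $h$ if it has one. There is at most one such child, by the end of Subsection 5.1.

This descent presents the node as a chain with one prescribed end. The links are the arcs in the edge children of the visited chord nodes. The boxes are the other unvisited children. Each of them is an edge node, a marked node, or a chord node of height less than $h$. By Property 3 and Theorem 2(a), the list of the node is at most $O(N^5)$ times as long as the longest list of a box.

Let $\bar h$ be the largest height. Induction on the height, together with (2), gives
$$S_0\le N^{O(\bar h+1)},\qquad S_d\le N^{O(\bar h+1)}\,S_{d-1}^{\,\gamma}.\tag{3}$$
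By Property 5, only $d\le2t$ occurs.

If $C_t$ and $O_t$ are excluded, then $\bar h$ and $\gamma$ are constants, which proves Theorem 1(i). In general, (3) gives $\log S_d=O(\log^{d+2}N)$, which proves the upper bound in Theorem 1(ii).

An outerplanar graph has no rigid node, so $\gamma=O(1)$ and the running time is $N^{O(\log N)}$. A closed ladder is one strip and five further edges, so Theorem 3 gives the same bound.

## 6 Lower bounds

### 6.1 A reformulation of Subset Sum

Under ETH, Subset Sum with $n$ positive integers of $O(n)$ bits cannot be solved in time $2^{o(n)}$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the usual reduction from 3-SAT.

Pad the instance with zeros so that $n=g^2$, and form $g$ groups of $g$ numbers. Let $w_j(q)$, for $0\le q<2^g$, be the subset sums of group $j$. Let $w$ be the target, and let $\Omega$ be one more than the sum of $w$ and all the numbers. Put
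$$B_j=\Omega\,2^{(g+5)(g+1-j)},\qquad A_j=\{qB_j+w_j(q):0\le q<2^g\},\qquad A'_j=\{qB_j:0\le q<2^g\}.$$
Reduction modulo $B_g$ shows that the instance has a solution if and only if
$$(A_1+\dots+A_g)\cap(w+A'_1+\dots+A'_g)\ne\emptyset.\tag{4}$$

Say that a function on the integers *recognizes* a set if it is $0$ on the set and at least $1$, possibly infinite, elsewhere. We build networks that recognize the first set in (4). The second is treated in the same way, starting from $\{w\}$ instead of $\{0\}$. All bounds will be integers, so by Property 1 only integer flows need to be considered.

Both constructions have $2^{O(g)}$ arcs. Each of their $g$ levels multiplies the size of the numbers by at most $2^{g^{O(1)}}$, so $L=2^{O(g)}$. An $L^{o(\log L)}$ algorithm would therefore decide (4) in time $2^{o(g^2)}$. This will complete the proof of Theorem 1(ii).

### 6.2 Outerplanar networks

Let $Z_j=A_1+\dots+A_j$ and $Z_0=\{0\}$. We construct a two-terminal network whose minimum cost $F_j(a)$ for carrying the flow $a$ recognizes $Z_j$. For $j=0$, take one arc with both bounds zero.

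Let $j\ge1$ and $R=2^gB_j$. Then $A_j\subseteq[0,R]$, while distinct elements of $Z_{j-1}$ differ by more than $B_{j-1}-\Omega>R$. Let $E$ be $0$ on $A_j$ and $1$ at the other integers of $[0,R]$, interpolated linearly. It has $O(2^g)$ segments. By Remark 1(c), $E=D+p$, where $D$ is convex on $[0,R]$ and $p$ is concave and nondecreasing on $[0,\infty)$ with $p(0)=0$.

Take two copies of the previous network and multiply their costs by $\mu=1+2\max|D|+p(R)$. Put the first in parallel with an edge of cost $D$, and the second in parallel with an edge of cost $p$. Connecting the results in series gives
$$F_j(a)=\min_{0\le y\le R}\{\mu F_{j-1}(a-y)+D(y)\}+\min_{y\ge0}\{\mu F_{j-1}(a-y)+p(y)\}.\tag{5}$$

If $[a-R,a]$ misses $Z_{j-1}$, the first minimum is at least $1$ and the second is nonnegative. Otherwise this interval contains exactly one $s\in Z_{j-1}$. By the choice of $\mu$, the first minimum is $D(a-s)$. The second is $p(a-s)$, because $p$ is nondecreasing and $s$ is the largest element of $Z_{j-1}$ not exceeding $a$. Hence $F_j(a)=E(a-s)$, and $F_j$ recognizes $Z_j$.

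With an edge between its terminals, the graph of this network is $O_j$. Connect the networks for the two sets of (4) in series, and close the cycle by an arc of zero cost with wide bounds. The graph is $O_{g+1}$, there are $O(4^g)$ arcs, and the optimum is zero if and only if (4) holds.

### 6.3 Closed ladders

A *program* is a sequence of bounded integer variables. Each is labelled *upper* or *lower*, and the first and last are upper. Each variable has a cost that is affine or infinite on each of finitely many intervals. Consecutive variables with the same label incur a convex piecewise linear cost of their difference. Consecutive variables with different labels are *tied* by the equation
$$\text{lower}=\text{upper}-z.$$
The value of the program is its minimum cost, as a function of the integer $z$. Two programs can be added by joining them with a zero cost.

Minimizing a program over $z$ is a flow problem on a closed ladder. Let the closing edge carry $z$. Let the $i$th upper edge carry $I_i$ from left to right, so that the $i$th lower edge carries $I_i-z$ from right to left. Variable $i$ is the flow on the edge named by its label. The rung between positions $i$ and $i+1$ carries $I_{i+1}-I_i$. It receives the convex cost, or capacity zero for a tie.

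The remaining edges have zero cost and wide bounds. Infinite costs are replaced by a sufficiently large number, and the cost of each variable is interpolated linearly between integers. By Remark 1(c), that cost needs two edges in series, which only requires one more rung of capacity zero.

A *probe* consists of three variables labelled upper, lower, upper, of which the first is fixed to $0$. Its middle variable is $-z$, so it can charge a function of $z$.

We construct, for $j=g,g-1,\dots,0$, a program $P_j$ that recognizes $A_{j+1}+\dots+A_g$ and whose variables have absolute value at most $B_j/16$. The program $P_g$ is a probe that forces $z=0$.

Given $P_j$, write $R=B_j/16$ and $A=A_j$. Distinct elements of $A$ differ by more than $8R$. Let $D(y)=\sum_{a\in A}|y-a|$. For $a\in A$, let $\sigma_a$ be the number of smaller elements of $A$ minus the number of larger ones. Then
$$D(y)=D(a)+\sigma_a(y-a)+|y-a|\qquad\text{if }|y-a|\le4R.\tag{6}$$
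Choose $\mu$ so that the costs of $P_j$ add up to at least $1-\mu$ throughout the ranges of its variables, even when ties are violated.

The old variables keep their ranges and costs. Replace each tie between an upper variable $u$ and a lower variable $u'$ by the sequence
$$u,\ v,\ \bar u,\ v',\ u',$$
reversed if necessary, where $v$ is lower and $\bar u,v'$ are upper. Its three ties give
$$v=u-z,\qquad \bar u=u,\qquad v'=u'+z.$$
Put $y=v'-\bar u=v'-v-z$, and charge

- $\mu D(y)$ between $\bar u$ and $v'$;
- $\mu\sigma_av$ if $|v+a|\le3R$ for some $a\in A$;
- $-\mu\sigma_av'$ if $|v'-a|\le3R$ for some $a\in A$.

Other values of $v$ and $v'$ are forbidden. Finally append one probe. It requires $|z-a|\le2R$ for some $a\in A$, and charges $\mu(\sigma_a(z+a)-D(a))$ for each replaced tie.

Fix $z$ with $|z-a|\le2R$. Since $|u|,|u'|\le R$, the costs of $v$ and $v'$ refer to this same $a$, and $|y-a|\le4R$. By (6), the four charges for a replaced tie add up to
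$$\mu|y-a|=\mu\,|u'-u+(z-a)|.$$
This is $\mu$ times the violation of the old tie at the parameter $z-a$. If any old tie is violated, the total cost is at least $1$. If none is, the total is the cost of a solution of $P_j$ at $z-a$.

Since $P_j$ contains a tie, it is finite only for parameters in $[-2R,2R]$. The new probe thus excludes no element of $A+A_{j+1}+\dots+A_g$, and $P_{j-1}$ recognizes this set. The new variables have absolute value at most $2^gB_j+3R\le B_{j-1}/16$.

The number $\tau$ of ties becomes $3\tau+2$ at each level, and every cost has $O(2^g)$ segments. The sum of the programs for the two sets of (4) therefore gives a closed ladder with $O(6^g)$ arcs. Its optimum is zero if and only if (4) holds.

### 6.4 The NP-hard classes

We reduce from Partition, with positive integers $w_1,\dots,w_n$ of sum $W$. All arcs are setup arcs with $l_e=c_e=0$ and $K_e=1$.

On $K_{2,n}$, let the two hubs supply $W/2$ each and let the other nodes have demands $w_i$. Direct the arcs away from the hubs. Cost $n$ is attained if and only if every demand can be served by one hub, that is, if and only if there is a partition.

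On $X_{n+1}$, number the layers $0,\dots,n+1$ and direct the arcs forwards. Layer $i$ has demands $1+w_i$ and $1$ for $1\le i\le n$. Both nodes of the last layer have demand $\Lambda=n+W$. Both nodes of layer $0$ supply $n+\Lambda+W/2$.

Every demand node needs an open entering arc, so the cost is at least $2n+2$. At equality, the open arcs form two trees rooted at the sources. Each supply is less than $2\Lambda$, so each tree contains one node of the last layer, and hence exactly one node of every layer. The balance of either tree then gives a partition. Conversely, a partition defines two disjoint paths with total cost $2n+2$. This proves Theorem 1(iii).

## 7 Conclusion

We classified single commodity flows with setup arcs and bounded linear arcs on every minor-closed class of graphs. Under ETH, a class is polynomial exactly when it misses a member of each of four families. The networks in such a class are assembled from single item chains, nested to a bounded depth. In this sense, the outsourcing model of Chu and Chu is the building block of all polynomial cases.

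The exponents depend on the class, and the algorithms are not meant for direct implementation. In the intermediate regime, the upper and lower bounds match for outerplanar graphs and for closed ladders. Whether $N^{O(\log N)}$ suffices for every intermediate class remains open. The classification does not address concave costs given by an oracle, or models that restrict the directions of the arcs or the positions of the setups.

## A Proof of Properties 1, 2 and 3

**Property 1.** Choose a set of setup arcs, pay their setups, and fix the other setup arcs at their lower bounds. What remains is a lexicographic linear program whose objectives are all bounded below. It has an optimum if it is feasible. Since setups are nonnegative, the best of these finitely many optima is optimal for the subnetwork. It is unique because the extended cost determines the flow.

If the free arcs contained an undirected cycle, a small flow could be sent around it in either direction. The extended cost would change affinely and would not be constant, so one direction would improve it.

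When the free arcs form a forest, the balance equations determine their flows as affine functions of the boundary data. The remaining conditions are the balance of each tree and the strict bounds on the free arcs. ∎

**Property 2.** An optimal flow of $H$ restricts to optimal flows of $H_1$ and $H_2$. Its pattern is therefore one of $S_1S_2$ candidates. Discard the candidates whose free arcs contain a cycle.

In the space of boundary data, take the hyperplanes that define the domains of the candidates. Add those on which two candidates agree in one coordinate of the extended cost, omitting degenerate equations. On each face of this arrangement, the best feasible candidate is constant. The dimension is bounded, so one point in each face can be found in strongly polynomial time (Edelsbrunner 1987). Keep the candidates that are best at one of these points. ∎

**Property 3.** Read the optimal patterns along the real line. Suppose that two patterns $P,Q$ occur in the order $P,Q,P,Q,P$. Their domains are intervals, so both are feasible at the three middle points. The difference of their extended costs is affine, and its lexicographic sign would change twice, which is impossible.

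The sequence is thus a Davenport–Schinzel sequence of order three, and has length $O(S\log(S+1))$ (Sharir and Agarwal 1995). Finally, $S\le3^N$. ∎

## B Proof of Property 4

(a) Otherwise, add a small number of either sign to $I_i,\dots,I_{j-1}$. The only links affected are $i$ and $j$, and every box keeps its pattern. The extended cost changes affinely and is not constant, which contradicts optimality.

(b) Ignore closed setup links and links with equal bounds. For every other link $r$ in the range, let $\gamma_r$ be its marginal extended cost with respect to $I_r-I_{r-1}$, plus the slopes of the boxes at the indices $r,\dots,j-1$. The given data determine these vectors. They are distinct, since only $\gamma_r$ has a nonzero entry in the coordinate of arc $r$.

Suppose that $\gamma_r<\gamma_s$, that the increment at $r$ can rise, and that the increment at $s$ can fall. Moving both by $\varepsilon$ preserves $I_i$ and $I_j$ and changes the extended cost by $\varepsilon(\gamma_r-\gamma_s)<0$. This cannot happen in an optimal plan.

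In the order of the $\gamma_r$, the increments are therefore first at their maxima, then at most one is free, and the rest are at their minima. This leaves at most $2n+1$ patterns.

(c) At each index, the two values are kept or exchanged, so the boxes contribute the same total. On each link, the two new increments lie between the old ones and have the same sum. A link is feasible and has affine cost between the old increments, because it is bounded, open in both plans, or closed in both. ∎

## C Proof of Theorem 2

(a) Group the optimal plans by their last open link $s$ and their second last open link $r$, using $0$ when the link does not exist. There are at most $(n+1)^2$ groups.

Take plans $I,I'$ in one group with $I_n<I'_n$. We claim that $I_j\le I'_j$ for $r\le j\le n$. Suppose that $I_j>I'_j$. Form one plan from $I'$ up to $j$ and from $\min(I,I')$ afterwards. Form another from $I$ up to $j$ and from $\max(I,I')$ afterwards. By Property 4(c), applied to the indices $j,\dots,n$, the total extended cost is unchanged. But the new plans end at $I_n$ and $I'_n$ and differ from the unique optima for these values. Both are strictly worse, a contradiction.

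Within a group, the plans are thus monotone on $r,\dots,n$ and have at most $2M+1$ signatures there. Fix one signature. If it has an inventory point, let $j$ be the last. The value $I_j$ is known, and by uniqueness it determines the plan up to $j$. Property 4(b) leaves $2n+1$ patterns for the later links. If there is no inventory point, Property 4(a) gives $r=0$, and Property 4(b) applies to all links. The total is at most $(n+1)^2(2M+1)(2n+1)$.

(b) First consider a fixed range of indices with no inventory point in its interior. By Property 4(a), it has at most one open link. Fix that link, or its absence.

For two optimal plans with these data, $I-I'$ cannot have signs $+,-,+$ at indices $i<j<k$ of the range. Otherwise, on $i,\dots,k$, the maximum would have the end values of $I$ and the minimum would have those of $I'$. Both would differ from the unique optima for these end values, contrary to Property 4(c).

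Associate with each plan the set of pairs $(i,\beta)$ such that $\beta$ is a breakpoint at an index $i$ of the range and $I_i>\beta$. These sets cannot induce all subsets of three given pairs. If two pairs have the same index, their conditions are nested. If the three indices are distinct, the two alternating subsets would produce the forbidden signs.

By Sauer's lemma, a family of subsets of an $M$-element set that does not induce all subsets of any triple has at most $1+M+\binom M2\le(M+1)^2$ members. The same argument applies to the conditions $I_i\ge\beta$. Hence there are at most $(M+1)^4$ signatures. By Property 4(b), the range has at most
$$Y=(n+1)(M+1)^4(2n+1)$$
patterns.

A plan without inventory points has one of at most $Y$ patterns. Any other plan has a first and a last inventory point, whose indices and values can be chosen in at most $M^2$ ways. They determine the plan between them, and each of the two outer ranges has at most $Y$ patterns. The total is at most $Y+M^2Y^2$. ∎

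## D Proof of Theorem 3

Arrange the rung arcs and boxes of the strip from left to right. For a segment $J$ of this sequence, let $\Gamma_J(z)$ be the set of its patterns that are optimal at $z$ for some end values. Theorem 2(b) gives $|\Gamma_J(z)|\le Q$, where $Q=(NM)^{O(1)}$ and we take $Q\ge NM$. Let $\rho_J$ be the least number of intervals, possibly single points, that partition the $z$-axis and on each of which $\Gamma_J$ is constant.

Split $J$ into halves $J'$ and $J''$. The common refinement of their partitions has at most $\rho_{J'}+\rho_{J''}$ intervals. Over one such interval, all optimal patterns of $J$ come from a fixed set of at most $Q^2$ candidates.

Form their arrangement as in Appendix A, in the three-dimensional space of $z$ and the two end values. It has $Q^{O(1)}$ faces. Each face is convex, and its projection on the $z$-axis is an interval. After subdivision at the endpoints of these projections, $\Gamma_J$ is constant on each piece. Therefore
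$$\rho_J\le Q^{O(1)}(\rho_{J'}+\rho_{J''}).$$
For a single arc or box, the same argument applied to its list gives $\rho_J\le Q^{O(1)}$. There are $O(\log N)$ levels, so the whole strip has $Q^{O(\log N)}$ optimal patterns. ∎

## E Proof of Property 5

Extend the path to a leaf. The *slice* of a node on the path consists of its edges outside the next node, together with the terminals of both. The terminals of the node are its *entries*, and those of the next node are its *exits*. Every slice has two disjoint paths from the entries to the exits, possibly single vertices.

A slice is of *kind K* if these paths can be chosen together with a third disjoint connected set adjacent to both. It is of *kind X* if it has four disjoint connected sets, one for each entry and each exit, with each entry set adjacent to each exit set.

Joining consecutive slices along their paths turns $t$ slices of kind K into a $K_{2,t}$ minor, and $t$ slices of kind X into an $X_t$ minor. It is enough to show that the slice of every marked node is of one of these kinds.

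For a marked parallel node, some child off the path is not an edge node. The interior of a path through this child gives kind K.

For a rigid node, work in the skeleton. Let $e$ and $f$ be the edges joining the entries and the exits. A cycle through $e$ and $f$ gives two disjoint paths $U,U'$ from entries to exits. The skeleton remains connected without $e$ and $f$, so some path avoiding these edges joins $U$ to $U'$ and is otherwise disjoint from them. If it has an inner vertex, we obtain kind K.

Otherwise it is an edge $vv'$, with $v\in U$ and $v'\in U'$. Since the skeleton is simple, $U\cup U'$ has vertices both before and after $\{v,v'\}$. By 3-connectivity, a path joins these two vertex sets and has no inner vertex on $U\cup U'$.

If both its ends lie on $U$, reroute $U$ along it. The bypassed segment contains $v$ and is adjacent to both paths, which gives kind K. The case of $U'$ is symmetric.

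Otherwise we may assume that it joins $U$ before $v$ to $U'$ after $v'$. Contract it to an edge, and cut $U$ just before $v$ and $U'$ just after $v'$. The four segments give kind X. Replacing skeleton edges by paths through the children carries both configurations to the slice. ∎

## F Proof of Property 6

A parallel node has fewer than $t$ children that are not edge nodes, since $t$ of them would give a $K_{2,t}$ minor. Take each child as a part.

For a rigid node, apply Theorem 4 to the skeleton. Consider two crossing rungs in a part. No other rung crosses them, so removing them and the two rail edges between their ends divides the part into a left and a right part. A part has fewer than $t$ such pairs, since contracting the rails between $t$ pairs would give $X_t$. Making the removed edges parts of their own leaves a bounded number of strips and single edges.

To *cut* a strip at an edge is to replace it by that edge and the segments before and after it. Cut at the edge between the terminals, and discard this edge. Next cut at every rung that is not an edge node. A strip has fewer than $t$ such rungs, since with its two rails they would give a $K_{2,t}$ minor. The required partition therefore exists.

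Suppose now that $C_t$ is excluded, and that a strip has $t+2$ pairwise disjoint rungs. Delete the two ends of the second rung. The skeleton stays connected, while no edge of the strip joins its left portion to its right portion. Hence a path outside the strip joins a left corner to a right corner. In the original skeleton, contract the first of these rungs with everything in the strip to its left, and the last with everything to its right. Together with the outside path, this gives a $C_t$ minor, a contradiction.

The ends of a maximal set of disjoint rungs are thus at most $2t+2$ vertices, and they meet every rung. Cut at the first and the last rung of each of these vertices. Any remaining segment that has a rung lies between the first and last rung of one vertex, so it is a fan. A segment without rungs splits into at most two paths, each a fan without rungs.

It remains to find such a partition. A strip's edge set is specified by its corners, by at most two components of the skeleton minus these corners, and by a choice of edges between corners. There are therefore polynomially many choices of corners and edge set. Every nonempty strip arises from a smaller one by appending an edge at its right end, so they can all be generated in polynomial time. Since $k$ is constant, we can then test every choice of at most $k$ parts. ∎

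## References

Ahmed, S., He, Q., Li, S. and Nemhauser, G. L. (2016). On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization* 26.

Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M. T., Weltge, S. and Yuditsky, Y. (2025). Integer programs with nearly totally unimodular matrices: the cographic case. *Proceedings of SODA*.

Carstensen, P. J. (1983). *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan.

Chu, C., Chu, F., Zhong, J. and Yang, S. (2013). A polynomial algorithm for a lot-sizing problem with backlogging, outsourcing and limited inventory. *Computers & Industrial Engineering* 64.

Chu, F. and Chu, C. (2007). Polynomial algorithms for single item lot sizing models with bounded inventory and backlogging or outsourcing. *IEEE Transactions on Automation Science and Engineering* 4.

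Ding, G. (2017). Graphs without large $K_{2,n}$-minors. arXiv:1702.01355.

Edelsbrunner, H. (1987). *Algorithms in Combinatorial Geometry*. Springer.

Elbracht, C., Kneip, J. and Teegen, M. (2021). Agile sets in graphs. arXiv preprint.

Erickson, R. E., Monma, C. L. and Veinott, A. F. (1987). Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research* 12.

Florian, M., Lenstra, J. K. and Rinnooy Kan, A. H. G. (1980). Deterministic production planning: algorithms and complexity. *Management Science* 26.

Gusfield, D. (1980). *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley.

Hopcroft, J. E. and Tarjan, R. E. (1973). Dividing a graph into triconnected components. *SIAM Journal on Computing* 2.

Hwang, H.-C. and van den Heuvel, W. (2012). Improved algorithms for a lot-sizing problem with inventory bounds and backlogging. *Naval Research Logistics* 59.

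Hwang, H.-C., van den Heuvel, W. and Wagelmans, A. P. M. (2013). The economic lot-sizing problem with lost sales and bounded inventory. *IIE Transactions* 45.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Kolmogorov, V., Pock, T. and Rolinek, M. (2016). Total variation on a tree. *SIAM Journal on Imaging Sciences* 9.

Love, S. F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science* 20.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.

Sharir, M. and Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science* 5.

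Zangwill, W. I. (1966). A deterministic multi-period production scheduling model with backlogging. *Management Science* 13.
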